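# Sharp Deterministic Rates for a Finite Family of Smooth Quasi-Nonexpansive Gradient Mappings by a Shrinking Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to find a point that is moved by at most $\varepsilon$ by each of $N$ quasi-nonexpansive mappings $T_i=I-\nabla f_i$ of a real Hilbert space. We assume that a common fixed point lies within a known distance of the starting point, and that the gradients are Lipschitz and Hölder smooth of order $s\in[1,3]$, with known constants. The functions $f_i$ need not be convex. We give a shrinking projection method that converges strongly to the nearest common fixed point. It needs $O(\varepsilon^{-(s+3)/(2s)})$ evaluations if $N=1$, and $O(\varepsilon^{-(s+3)/(s+1)})$ for fixed $N\ge2$. In infinite dimension no deterministic method has a better order, and bounds on finitely many further derivatives do not improve the exponents $1$ and $3/2$ reached at $s=3$. The result for $N=1$ extends to all equally smooth functions that satisfy the Minty condition. For $s=2$ and $s=3$ it lowers the known exponents $7/4$ and $5/3$ to $5/4$ and $1$.

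## 1. Introduction

In what follows, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T:H\to H$. The mapping $T$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and
$$\|Tx-p\|\le\|x-p\|,\qquad \forall x\in H,\ p\in F(T).\tag{1.1}$$
It is a *gradient mapping* if $T=I-\nabla f$ for a differentiable $f:H\to\mathbb R$. In that case (1.1) reads $\|\nabla f(x)\|^2\le2\langle\nabla f(x),x-p\rangle$.

*Definition 1.1.* Let $s\in[1,3]$, and write $s=q+\nu$ with $q\in\{0,1,2\}$ and $0<\nu\le1$. A function $f$ is *$s$-smooth with constants $L,M>0$* if $\nabla f$ is $L$-Lipschitz and its $q$th Fréchet derivative satisfies
$$\|D^q\nabla f(x)-D^q\nabla f(y)\|\le M\|x-y\|^\nu,\qquad\forall x,y\in H.$$
Thus $s=2$ means that the Hessian of $f$ is Lipschitz, and $s=3$ that its third derivative is.

Given quasi-nonexpansive gradient mappings $T_1,\dots,T_N$ with a common fixed point, we study the problem of finding $x$ such that
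$$\operatorname{res}(x):=\max_{1\le i\le N}\|x-T_ix\|\le\varepsilon.\tag{1.2}$$
One *evaluation* consists of choosing $x$ and receiving $T_1x,\dots,T_Nx$. Only evaluations are counted. Two special cases indicate the scope of the problem.

(i) For $N=1$, problem (1.2) asks for an almost stationary point of a function that satisfies the *Minty condition*: there is a point $p$ with
$$\langle\nabla f(x),x-p\rangle\ge0,\qquad\forall x\in H.\tag{1.3}$$
Our rate for $N=1$ needs only (1.3) in place of (1.1). This condition holds for differentiable quasi-convex functions with a minimizer, for star-convex and quasar-convex functions [4], and for variationally coherent functions [3].

(ii) The losses $f_i(x)=\frac12(\tanh\langle a_i,x\rangle-\tanh\langle a_i,p\rangle)^2$, where $0<\|a_i\|\le1$, come from a consistent nonlinear regression problem. Their gradient mappings are smooth and quasi-nonexpansive, but not nonexpansive.

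In 2008, Takahashi et al. [2] introduced the shrinking projection method for nonexpansive mappings. Its simplest form is
$$C_{n+1}=\{z\in C_n:\|Tx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.4}$$
In 2010, Kumam et al. [1] applied it to a finite family of Lipschitz quasi-nonexpansive mappings, together with an equilibrium problem and a variational inclusion. They give no rate, and the Lipschitz constants do not enter their conclusion. The steps of (1.4) are square summable, which yields the bound $O(\varepsilon^{-2})$ without any regularity. This raises the question of what the regularity of a quasi-nonexpansive family is worth.

In 2015, Dang and Lan [5] obtained the bound $O(\varepsilon^{-2})$ for Lipschitz operators under the Minty condition. The faster methods of Lin and Jordan [6] and of Vyas and Bullins [7] evaluate derivatives of the operator. The bound of Anagnostides et al. [8] depends on the dimension, and the accelerated method of Hinder et al. [4] requires a quantitative strengthening of (1.3).

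In 2017, Carmon et al. [9] showed that, up to logarithms, $O(\varepsilon^{-7/4})$ gradients suffice for any 2-smooth function that is bounded below, and $O(\varepsilon^{-5/3})$ for any 3-smooth one; see also [10]. In 2026, Zhou [12], improving on [11], proved that these exponents are optimal for deterministic methods. To our knowledge, they were also the best dimension-free exponents known for gradient methods under (1.3). For $N\ge2$, the direct reduction to the average of the $f_i$ requires accuracy of order $\varepsilon^2$, so these results do not improve on $O(\varepsilon^{-2})$.

This paper settles the order of the deterministic, dimension-free complexity of (1.2) for gradient mappings. For fixed $N$, smoothness constants and initial distance, it is $\Theta(\varepsilon^{-1/\alpha})$, where
$$\alpha=\frac{2s}{s+3}\quad\text{if }N=1,\qquad\qquad\alpha=\frac{s+1}{s+3}\quad\text{if }N\ge2.\tag{1.5}$$

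| | $s=1$ | $s=2$ | $s=3$, even with finitely many further derivative bounds |
|---|---|---|---|
| $N=1$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/4}$ | $\varepsilon^{-1}$ |
| $N\ge2$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/3}$ | $\varepsilon^{-3/2}$ |

The upper bounds come from making deeper cuts in (1.4). The main new tool is a reflection. If a cubic polynomial drops by $\Delta$ from one critical point to another, then it drops by $5\Delta$ over the same distance in the opposite direction. This turns any substantial failure of convexity into a deep cut.

Several other ingredients are borrowed. Cuts at inexact proximal points go back to Solodov and Svaiter [13]. The idea of running an accelerated method while testing convexity is from [9], and Lemma 2.3 is a variant of the FISTA-G method of Lee et al. [14], which builds on [15]. The lower bounds use the scalar potential of [11] and, as in [12], separate the nonlinear terms by long linear chains.

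## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. The following fact is standard.

**Lemma 2.1.** *For $x\in H$ and $y\in C$, we have $\|y-P_Cx\|^2\le\|y-x\|^2-\|P_Cx-x\|^2$.*

To avoid using function values, we estimate $f(b)-f(a)$ by Simpson's rule:
$$S(a,b)=\tfrac16\big\langle\nabla f(a)+4\nabla f\big(\tfrac{a+b}2\big)+\nabla f(b),\,b-a\big\rangle.$$

**Lemma 2.2.** *Let $f$ be $s$-smooth with constants $L,M$, let $a,b\in H$, and put $\ell=\|b-a\|$.*

(1) *We have $|S(a,b)-f(b)+f(a)|\le M\ell^{s+1}$.*

(2) *Suppose that $0<\ell\le r/2$, $\eta\ge0$, and $f(a\pm r(b-a)/\ell)\ge f(b)-\eta$ for both signs. Then*
$$f(b)-f(a)-\langle\nabla f(a),b-a\rangle\ge-2(\eta+Mr^{s+1})\,\ell^2/r^2.$$

(3) *We have*
$$f(2a-b)-f(a)\le5\big(f(b)-f(a)\big)+4\langle\nabla f(a),a-b\rangle+2\langle\nabla f(b),a-b\rangle+5M\ell^{s+1}.$$

*Proof.* We may assume $\ell>0$. Put $\phi(t)=f(a+t(b-a)/\ell)$. By Taylor's theorem, there is a polynomial $\pi(t)=c_0+c_1t+c_2t^2+c_3t^3$ such that
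$$|\phi'(t)-\pi'(t)|\le M|t|^s,\qquad|\phi(t)-\pi(t)|\le\tfrac12M|t|^{s+1},\qquad\forall t\in\mathbb R.\tag{2.1}$$

(1) Simpson's rule integrates $\pi'$ exactly. Replacing $\phi$ by $\pi$ changes each of $S(a,b)$ and $f(b)-f(a)$ by at most $\frac12M\ell^{s+1}$.

(2) With $\theta=(r+\ell)/(2r)$, we have
$$(r^2-\ell^2)(c_2+c_3\ell)=\theta\pi(r)+(1-\theta)\pi(-r)-\pi(\ell)\ge-\eta-Mr^{s+1}.$$
Hence $c_2+c_3\ell\ge-\frac43(\eta+Mr^{s+1})/r^2$. The claim follows because
$$\phi(\ell)-\phi(0)-\ell\phi'(0)\ge\ell^2(c_2+c_3\ell)-\tfrac12Mr^{s-1}\ell^2.$$

(3) Checking the monomials $1,t,t^2,t^3$ gives
$$\pi(-\ell)-\pi(0)=5\big(\pi(\ell)-\pi(0)\big)-4\ell\pi'(0)-2\ell\pi'(\ell).$$
By (2.1), replacing $\pi$ by $\phi$ causes an error of at most $(\frac12+\frac52+2)M\ell^{s+1}$. □

Next, let $G:H\to\mathbb R$ have a $\Lambda$-Lipschitz gradient. Call an ordered pair $(a,b)$ *convex for $G$* if $G(b)\ge G(a)+\langle\nabla G(a),b-a\rangle$. For an integer $K\ge3$, define
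$$\sigma_K=3,\qquad\sigma_{K-1}=4,\qquad\sigma_k=1+\sqrt{\sigma_{k+1}^2-\sigma_{k+1}+1}\quad(1\le k\le K-2).$$
Then $\sigma_k\ge\sigma_{k+1}+\frac12$. Put $\beta_0=0$ and $\beta_k=(\sigma_{k+1}-1)/\sigma_k\in[0,1]$ for $1\le k<K$. Starting from $p_{-1}=p_0$, let
$$a_k=p_k+\beta_k(p_k-p_{k-1}),\qquad p_{k+1}=a_k-\nabla G(a_k)/\Lambda,\qquad0\le k<K.\tag{2.2}$$
We prove the estimate for this scheme in full, since we need to know exactly which convexity inequalities it uses.

**Lemma 2.3** (compare [14]).

(1) *If $(a_j,p_j)$ is convex for $G$ for all $j\le k$, then $G\le G(p_0)$ on the segment $[p_k,p_{k+1}]$.*

(2) *If $(a_k,p_k)$ and $(a_k,p_K)$ are convex for $G$ for all $k<K$, then*
$$\|\nabla G(p_K)\|\le\frac{48}K\sqrt{\Lambda\big(G(p_0)-G(p_K)\big)}.$$

*Proof.* Put $d_k=p_k-p_{k-1}$. The quadratic
$$Q_k(v)=G(a_k)+\langle\nabla G(a_k),v-a_k\rangle+\tfrac\Lambda2\|v-a_k\|^2$$
majorizes $G$ and is minimal at $p_{k+1}$. So, whenever $(a_k,v)$ is convex for $G$,
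$$G(p_{k+1})+\tfrac\Lambda2\|p_{k+1}-v\|^2\le Q_k(v)\le G(v)+\tfrac\Lambda2\|a_k-v\|^2.\tag{2.3}$$

(1) Let $E_j=G(p_j)+\frac\Lambda2\|d_j\|^2$. By (2.3), $E_{j+1}\le Q_j(p_j)\le E_j$ for $j\le k$. On the segment we therefore have $G\le Q_k\le Q_k(p_k)\le E_0=G(p_0)$.

(2) Let $\tau_K=1$, $\tau_{k-1}=\tau_k(1-1/\sigma_k)$ and $b_k=\tau_{k+1}-\tau_k$. Then $b_k\beta_k=b_{k-1}=\tau_k/\sigma_k$ for $1\le k<K$. With $e_k=p_k-p_K$, we have
$$\|a_k-p_K\|^2=(1+\beta_k)\|e_k\|^2-\beta_k\|e_{k-1}\|^2+\beta_k(1+\beta_k)\|d_k\|^2.$$
Multiply (2.3) for $v=p_k$ by $\tau_k$, multiply it for $v=p_K$ by $b_k$, and sum over $k<K$. The function values and the terms $\|e_k\|^2$ telescope. With $\Phi=G(p_0)-G(p_K)$, we obtain
$$\sum_{k=1}^{K-1}\big[\tau_{k-1}-\tau_k\beta_k^2-b_{k-1}(1+\beta_k)\big]\|d_k\|^2+(\tau_{K-1}-b_{K-1})\|d_K\|^2\le\frac{2\tau_0\Phi}\Lambda.$$
The bracket equals $\tau_k\sigma_k^{-2}[\sigma_k(\sigma_k-2)-\sigma_{k+1}(\sigma_{k+1}-1)]$. This is $0$ for $k\le K-2$ and $1/12$ for $k=K-1$. The last coefficient is $1/3$. Since $\beta_{K-1}=1/2$, it follows that
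$$\|\nabla G(p_K)\|^2\le4\|\nabla G(a_{K-1})\|^2=\Lambda^2\|d_{K-1}-2d_K\|^2\le48\Lambda\tau_0\Phi.$$
Finally, put $\mu_k=\sigma_k(\sigma_k-1)$. For $1\le k\le K-2$,
$$\frac{\mu_{k+1}}{\mu_k}=1-\frac1{\sigma_k-1}\ge1-\frac1{\sigma_{k+2}}.$$
As $\sigma_1-1\ge K/2$, this gives $\tau_0\le\mu_{K-1}/\mu_1\le48/K^2$. □

For a starting point $x_0\in H$, we impose the following assumptions on the family:

(A1) each $T_i=I-\nabla f_i:H\to H$ is quasi-nonexpansive;

(A2) each $f_i$ is $s$-smooth with constants $L,M$, where $1\le s\le3$;

(A3) $\Omega:=\bigcap_{i=1}^NF(T_i)$ contains a point within distance $R>0$ of $x_0$.

## 3. Main Results

We first construct the cuts. In Lemmas 3.1–3.3, $f$ is *any* $s$-smooth function with constants $L,M$. The procedures are deterministic and use only values of $\nabla f$, and the constants in $O(\cdot)$ are absolute. We fix $\rho>0$ and put $r=2^{15}\rho$.

**Lemma 3.1.** *Let $\lambda>0$, and suppose that $\Delta:=\lambda r^2/256\ge16Mr^{s+1}$. Let $\|y-c\|\le r/16$ and $G=f+\frac\lambda2\|\cdot-c\|^2$. With $O(1+\sqrt{L/\lambda})$ evaluations, one can find a point $w$ with $\|w-y\|\le2r$ and certify one of the following:*

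(D) $f(w)\le f(y)-\Delta$;

(P) $\|w-c\|\le r/8$, $\;G(w)\le G(y)$, *and* $\|\nabla f(w)+\lambda(w-c)\|\le\lambda\rho$.

*Proof.* Note that $G(y)\le f(y)+\Delta$. Call a point $v$ with $\|v-y\|\le2r$ *low* if $S(y,v)\le-2\Delta$. By Lemma 2.2(1), a low point satisfies (D), and any other point of this ball satisfies $f(v)\ge f(y)-3\Delta$.

Consider a pair $(a,b)$ such that
$$\|a-y\|\le r/2,\qquad\|b-a\|\le r/2,\qquad G(b)\le G(y).\tag{3.1}$$
To *test* the pair, check whether one of the points $a\pm r(b-a)/\|b-a\|$ is low, and if so stop and return that point. If neither is low, Lemma 2.2(2) applies with $\eta=4\Delta$ and gives
$$f(b)-f(a)-\langle\nabla f(a),b-a\rangle\ge-\frac{10\Delta}{r^2}\|b-a\|^2\ge-\frac\lambda2\|b-a\|^2.$$
Thus a pair that passes the test is convex for $G$. A pair with $a=b$ is convex and needs no test.

Run (2.2) from $p_0=y$, with $\Lambda=L+\lambda$ and $K=\lceil2^{18}\sqrt{\Lambda/\lambda}\rceil$. Suppose inductively that, at the start of step $k$, we have $\|p_j-c\|\le r/8$ and $G(p_j)\le G(y)$ for $j\le k$, and that $(a_j,p_j)$ is convex for $j<k$. Then $\|a_k-c\|\le3r/8$, so $(a_k,p_k)$ satisfies (3.1). Test this pair.

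If it passes, compute $p_{k+1}$. By Lemma 2.3(1), $G\le G(y)$ on $[p_k,p_{k+1}]$. If $\|p_{k+1}-c\|>r/8$, return a point $w$ of this segment with $\|w-c\|=r/8$. It satisfies (D), because
$$f(w)=G(w)-2\Delta\le f(y)-\Delta.$$
Otherwise the induction continues.

If all $K$ steps are completed, test the pairs $(a_k,p_K)$ for $k<K$; they also satisfy (3.1). If they all pass, return $w=p_K$. If $w$ is low, then (D) holds. If not, then $G(y)-G(w)\le4\Delta$, and Lemma 2.3(2) gives
$$\|\nabla G(w)\|\le\frac{96\sqrt{\Lambda\Delta}}K=\frac{6r\sqrt{\Lambda\lambda}}K\le\lambda\rho.$$
Hence (P) holds. The total cost is $O(K)$ evaluations. □

Say that $u$ *cuts off* $z$ if
$$\langle\nabla f(u),z-u\rangle>\rho\|\nabla f(u)\|.\tag{3.2}$$
This means that the half-space $\{v:\langle\nabla f(u),u-v\rangle\ge0\}$ misses the closed ball of radius $\rho$ about $z$. The next lemma uses reflections to convert outcome (D) into such a cut.

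**Lemma 3.2.** *Let $\Delta=\lambda r^2/256\ge2^{13}Mr^{s+1}$. Suppose that we are given points $z$ and $x$ with*
$$\|x-z\|\le3\rho,\qquad\|\nabla f(x)\|\le8\lambda\rho,\tag{3.3}$$
*and a point $y_0$ with $\|y_0-x\|\le2r$ and $f(y_0)\le f(x)-\Delta$. Then a point that cuts off $z$ can be found with $O(1+\sqrt{L/\lambda})$ evaluations.*

*Proof.* By (3.3), $r\|\nabla f(x)\|\le\Delta/16$. Put $\lambda_j=2^j\lambda$ and $\Delta_j=2^j\Delta$. We construct points $y_j$ such that
$$\|y_j-x\|\le2(j+1)r,\qquad f(y_j)\le f(x)-\Delta_j.\tag{3.4}$$
Given $y_j$, apply Lemma 3.1 with $y=c=y_j$ and parameter $\lambda_j$. Its output $w$ satisfies $\|w-x\|\le2(j+2)r$. In case (D), take $y_{j+1}=w$.

In case (P), we have $f(w)\le f(x)-\Delta_j$ and $\|\nabla f(w)\|\le\lambda_jr/4$. If $w$ cuts off $z$, return it. Otherwise, take $y_{j+1}=2x-w$. Since (3.2) fails at $w$,
$$2\langle\nabla f(w),x-w\rangle\le8\rho\|\nabla f(w)\|\le2\lambda_j\rho r\le\Delta_j.$$
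The inequalities $j+2\le2^{j+1}$ and $(j+2)^4\le81\cdot2^j$ give
$$4\langle\nabla f(x),x-w\rangle\le\tfrac12(j+2)\Delta\le\Delta_j,$$
$$5M\|w-x\|^{s+1}\le80(j+2)^4Mr^{s+1}\le\Delta_j.$$
By Lemma 2.2(3),
$$f(y_{j+1})-f(x)\le-5\Delta_j+3\Delta_j=-\Delta_{j+1}.$$
So (3.4) is preserved in both cases.

Whenever $y_j$ is constructed, (3.4) and the Lipschitz continuity of $\nabla f$ imply
$$2^j\Delta\le\tfrac18(j+1)\Delta+2L(j+1)^2r^2.$$
Hence $2^j\le2^{10}(j+1)^2L/\lambda$. Since $(j+1)^4\le81\cdot2^j$, we get $j+1\le288\sqrt{L/\lambda}$. The construction therefore stops after $O(\sqrt{L/\lambda})$ stages, and it can stop only by returning a point that cuts off $z$. Stage $j$ costs $O(1+2^{-j/2}\sqrt{L/\lambda})$ evaluations, and summing gives the claim. □

**Lemma 3.3.** *Let $\kappa=2^{53}$, $z\in H$ and $\delta\ge\kappa M\rho^s$. With $O(1+\sqrt{L\rho/\delta})$ evaluations, one can find a point $u=U(z,\rho,\delta)$ that either cuts off $z$ or satisfies*
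$$\|u-z\|\le3\rho,\qquad\|\nabla f(u)\|\le\delta.\tag{3.5}$$

*Proof.* Let $g=\nabla f(z)$. If $\|g\|>9L\rho$, take $u=z-3\rho g/\|g\|$. Then $\|\nabla f(u)-g\|\le\|g\|/3$, and so
$$\langle\nabla f(u),z-u\rangle\ge2\rho\|g\|>\rho\|\nabla f(u)\|.$$

Otherwise, put $\lambda_*=\delta/(4\rho)$, and let $J\ge0$ be the least integer with $2^J\lambda_*\ge2L$. We have
$$\lambda_*r^2/256=32\delta r\ge2^{13}Mr^{s+1},$$
so Lemmas 3.1 and 3.2 are available for every $\lambda\ge\lambda_*$. We go through the values $\lambda=2^J\lambda_*,2^{J-1}\lambda_*,\dots,\lambda_*$, keeping a point $x$ that satisfies (3.3) for the current value. Initially $x=z$ has this property.

Apply Lemma 3.1 with $y=x$ and $c=z$. In case (D), finish by Lemma 3.2. In case (P), let $t=\|w-z\|$. If $t>3\rho$, then
$$\langle\nabla f(w),z-w\rangle\ge\lambda t(t-\rho)>\lambda\rho(t+\rho)\ge\rho\|\nabla f(w)\|,$$
and we return $w$. If $t\le3\rho$, then $\|\nabla f(w)\|\le4\lambda\rho$. For $\lambda=\lambda_*$ this is (3.5), and we return $w$. For larger $\lambda$, the point $x=w$ satisfies (3.3) with $\lambda/2$ in place of $\lambda$, and we continue.

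Lemma 3.2 is used at most once. The total cost is therefore
$$O\Big(\sum_{j=0}^J\big(1+2^{-j/2}\sqrt{L/\lambda_*}\big)\Big)=O\big(1+\sqrt{L/\lambda_*}\big).\qquad\square$$

We can now state the method. For $u\in H$, put
$$W(u)=\Big\{v\in H:\sum_{i=1}^N\|T_iu-v\|^2\le N\|u-v\|^2\Big\}.$$

**Theorem 3.4.** *Let $T_1,\dots,T_N$ satisfy (A1)–(A3), and let $U$ be the procedure of Lemma 3.3 for $f=\frac1N\sum_if_i$. Put $\rho_n=2R/\sqrt n$ and $\delta_n=\kappa M\rho_n^s$. Let $C_1=H$, $x_1=x_0$, and*
$$\begin{aligned}u_n&=U(x_n,\rho_n,\delta_n),\\ C_{n+1}&=C_n\cap W(x_n)\cap W(u_n),\\ x_{n+1}&=P_{C_{n+1}}x_0,\qquad n\ge1.\end{aligned}\tag{3.6}$$
*Then $\{x_n\}$ converges strongly to $P_\Omega x_0$. Moreover, if $z_t$ has the smallest residual among the first $t$ evaluated points, then*
$$\operatorname{res}(z_t)\le C\,t^{-\alpha},\qquad\forall t\ge1,$$
*where $\alpha$ is given by (1.5) and $C$ depends only on $N,s,L,M,R$.*

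*Proof.* The function $f$ is $s$-smooth with constants $L,M$, and one evaluation gives $\nabla f(u)=u-\frac1N\sum_iT_iu$. The argument has four steps.

*Step 1. The sequence is well defined.* Expanding the squares shows that $v\in W(u)$ if and only if
$$\sum_{i=1}^N\|u-T_iu\|^2\le2N\langle\nabla f(u),u-v\rangle.\tag{3.7}$$
Thus $W(u)$ is closed and convex, and it contains $\Omega$ by (A1). Also, $v\in W(v)$ implies $v\in\Omega$. Hence $\Omega=\bigcap_uW(u)$ is closed and convex, and each $C_n$ is a closed convex set containing $\Omega$.

*Step 2. We have $x_n\to P_\Omega x_0$.* By Step 1, $\|x_n-x_0\|\le\|P_\Omega x_0-x_0\|\le R$. For $m\ge n$, Lemma 2.1 gives
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$
Therefore $\{x_n\}$ is a Cauchy sequence, with limit $x^*$ say, and
$$\sum_{n\ge1}\|x_{n+1}-x_n\|^2\le R^2.\tag{3.8}$$
Since $x_{n+1}\in W(x_n)$, we have $T_ix_n-x_{n+1}\to0$ for each $i$. By continuity, $x^*\in\Omega$. As $\|x^*-x_0\|\le\|P_\Omega x_0-x_0\|$, it follows that $x^*=P_\Omega x_0$.

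*Step 3. A short step forces a small residual.* Suppose that $\|x_{n+1}-x_n\|\le\rho_n$. By (3.7) with $u=u_n$ and $v=x_{n+1}$,
$$\langle\nabla f(u_n),x_n-u_n\rangle\le\langle\nabla f(u_n),x_n-x_{n+1}\rangle\le\rho_n\|\nabla f(u_n)\|.$$
So $u_n$ does not cut off $x_n$, and (3.5) must hold. In particular, $\|u_n-x_{n+1}\|\le4\rho_n$. Using (3.7) again, we obtain
$$\|\nabla f(u_n)\|\le\delta_n,\qquad\operatorname{res}(u_n)^2\le8N\rho_n\delta_n.\tag{3.9}$$

*Step 4. We count the evaluations.* For every $k\ge1$, we have $\sum_{n=k}^{2k-1}\rho_n^2\ge2R^2$. By (3.8), Step 3 applies to some $n\in[k,2k)$. For this $n$, (3.9) gives
$$\operatorname{res}(u_n)=O(k^{-s/2})\ \text{ if }N=1,\qquad\operatorname{res}(u_n)=O(k^{-(s+1)/4})\ \text{ for every fixed }N.$$
By Lemma 3.3, iteration $n$ costs $O(n^{(s-1)/4})$ evaluations, including those at $x_n$ and $u_n$. The first $2k$ iterations thus cost $O(k^{(s+3)/4})$. Taking $k$ to be a sufficiently small multiple of $t^{4/(s+3)}$, rounded down, proves the bound for large $t$. For the remaining $t$, note that the first evaluated point is $x_0$ and that $\operatorname{res}(x_0)\le2R$. □

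**Corollary 3.5.** *Let $f$ be $s$-smooth with constants $L,M$, and suppose that (1.3) holds for some $p$ with $\|p-x_0\|\le R$. Given $\varepsilon>0$, put $\rho=(\varepsilon/(\kappa M))^{1/s}$. Then a point $u$ with $\|\nabla f(u)\|\le\varepsilon$ can be found with*
$$O\Big(\big(1+R^2/\rho^2\big)\big(1+\sqrt{L\rho/\varepsilon}\big)\Big)$$
*gradient evaluations, where the implied constant is absolute. For fixed $L,M,R$ and $\varepsilon\to0$, this is $O(\varepsilon^{-(s+3)/(2s)})$.*

*Proof.* Run (3.6) with $\rho_n=\rho$, $\delta_n=\varepsilon$, and with $W(u)$ replaced by $\{v:\langle\nabla f(u),u-v\rangle\ge0\}$. Every $C_n$ contains $p$, so (3.8) holds. One of the first $\lfloor R^2/\rho^2\rfloor+1$ steps therefore has length at most $\rho$. As in Step 3, the corresponding $u_n$ satisfies (3.5). □

*Remark 3.6.* Let $S_1,\dots,S_l$ be further continuous quasi-nonexpansive mappings of $H$, and suppose that $\Omega'=\Omega\cap\bigcap_jF(S_j)$ has a point within distance $R$ of $x_0$. Add the constraints $\|S_jx_n-v\|\le\|x_n-v\|$ to $C_{n+1}$. The same proof gives $x_n\to P_{\Omega'}x_0$, with the same rate for the residual of the $T_i$. This covers the equilibrium problem and the inclusion of [1], through their nonexpansive forward-backward mappings, when the forward operators are defined on all of $H$. No accelerated rate is claimed for the $S_j$.

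We turn to the lower bounds. Let $n\ge4$ be even, and put
$$h=n^{-1/2},\qquad m=\lceil h^{-(s-1)/2}\rceil,\qquad d=nm.$$
Let $b=1$ if $s<3$ and $b=1/h$ if $s=3$, so that $1\le b\le m$. Following [11], define
$$\omega(t)=\frac{t^2}{1+t^2/b^2},\qquad\Upsilon(t)=\int_1^t(\tau-1)\,\omega(\tau)\,d\tau.$$
For $x\in\mathbb R^d$, put $\xi_j=x_j/h$ if $m$ divides $j$, and $\xi_j=\sqrt m\,x_j/h$ otherwise. Set $\xi_0=1$ and $c_k=\xi_{km}$ for $0\le k\le n$. Define
$$g(x)=\frac{h^2}{m^2}\Big[\frac m2\sum_{j=1}^d(\xi_j-\xi_{j-1})^2+\sum_{k=1}^n\Upsilon(c_k)\Big].\tag{3.10}$$
Let $p$ be the point at which every $\xi_j$ equals $1$. Then $\|p\|^2\le2$. Put $\psi(x)=\langle\nabla g(x),x-p\rangle$.

**Lemma 3.7.** *The function $g$ is infinitely differentiable and has the following properties.*

(1) *It is $s$-smooth with constants independent of $n$. If $s=3$, then for each $j\ge1$ the derivative $D^j\nabla g$ is bounded independently of $n$.*

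(2) *We have $\|\nabla g\|^2\le5\psi$, and $\psi$ vanishes only at $p$. If some $c_k\le3/4$, then $\psi(x)\ge h^2/(80m^2)$.*

(3) *If $c_{n-1}=c_n=0$, then $\|\nabla g(x)\|\ge10^{-4}h/m^2$.*

(4) *If $j\ge1$ and $x_i=0$ for all $i\ge j$, then $\partial_ig(x)=0$ for all $i>j$.*

*Proof.* Write $g=g_1+g_2$, according to the two sums in (3.10). The function $g_1$ is a convex quadratic, minimal at $p$, whose Hessian has norm at most $4$.

(1) Let $\omega_1(t)=t^2/(1+t^2)$. Then
$$\Upsilon'(t)=b^3\,(t/b)\,\omega_1(t/b)-b^2\omega_1(t/b).$$
Every derivative of positive order of $\omega_1(t)$ and of $t\omega_1(t)$ is bounded. The mapping $\nabla g_2$ acts on the coordinates with index divisible by $m$ by $t\mapsto hm^{-2}\Upsilon'(t/h)$, and its other coordinates vanish. Consequently,
$$\|D^j\nabla g_2\|\le A_j\,b^{3-j}h^{1-j}m^{-2}\le A_j\,b^{3-j}h^{s-j},\qquad j\ge1,$$
where $A_j$ depends only on $j$. For $s=3$, the right side is $A_j$. For $s<3$, it is $A_jh^{s-j}$, and the case $j=1$ bounds the Lipschitz constant. If $1<s=q+\nu<3$, the cases $j=q$ and $j=q+1$ give
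$$\|D^q\nabla g(x)-D^q\nabla g(y)\|\le\min\{2A_qh^\nu,\,A_{q+1}h^{\nu-1}\|x-y\|\}\le(2A_q+A_{q+1})\|x-y\|^\nu.$$

(2) We have $\|\nabla g_1(x)\|^2\le4\langle\nabla g_1(x),x-p\rangle$. Since $0\le\omega\le m^2$, we also have $\|\nabla g_2(x)\|^2\le\langle\nabla g_2(x),x-p\rangle$. The Cauchy–Schwarz inequality gives $\|\nabla g\|^2\le5\psi$. Furthermore,
$$\frac{m^2}{h^2}\psi(x)=m\sum_{j=1}^d(\xi_j-\xi_{j-1})^2+\sum_{k=1}^n\omega(c_k)(c_k-1)^2.$$
This vanishes only at $p$, and its first term is at least $\sum_k(c_k-c_{k-1})^2$. Let $k$ be the first index with $c_k\le3/4$. If $c_k\le1/2$, then $(c_k-c_{k-1})^2\ge1/16$. Otherwise $\omega(c_k)\ge1/5$, and so $\omega(c_k)(c_k-1)^2\ge1/80$.

(3) Suppose that the bound fails, and put $\theta_k=c_{k-1}-c_k$. For $1\le k<n$, consider the direction whose $\xi$-coordinates are $\max\{0,1-|j-km|/m\}$. Its norm in $\mathbb R^d$ is at most $2h$, and the derivative of $g$ along it is $h^2m^{-2}(\theta_{k+1}-\theta_k+\Upsilon'(c_k))$. Hence
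$$\theta_{k+1}\ge\theta_k+(1-c_k)\,\omega(c_k)-\tfrac1{5000},\qquad1\le k<n.\tag{3.11}$$
Let $k$ be the last index with $c_k>3/4$. Then $k\le n-2$ and $\theta_{k+1}>0$. If $c_{k+1}\le1/2$, then $\theta_{k+1}\ge1/4$. Otherwise (3.11) gives $\theta_{k+2}\ge\frac1{20}-\frac1{5000}$. In either case, there is $l>k$ with $\theta_l\ge1/25$.

For $l\le j<n$ we have $c_j\le3/4$, so $\theta_{j+1}\ge\theta_j-\frac1{5000}$. Since $\theta_n=0$, it follows that $n\ge l+200$, and that $\theta_{l+1},\dots,\theta_{l+100}$ are all at least $1/50$. Thus $c_{l+100}\le\frac34-2<-1$.

Choose $j$ for which $c_j$ is smallest. Then $1\le j<n$ and $\theta_j\ge0\ge\theta_{j+1}$, while $(1-c_j)\omega(c_j)\ge1$. This contradicts (3.11).

(4) Only neighboring coordinates interact in (3.10), and $\Upsilon'(0)=0$. □

**Theorem 3.8.** *Let $H$ be infinite-dimensional and $x_0\in H$. Fix $N\ge1$, $s\in[1,3]$ and $L,M,R>0$, and let $\alpha$ be given by (1.5). There is $c>0$ with the following property. For every $t\ge1$ and every deterministic method that makes $t$ evaluations and then returns a point $z$, some family satisfying (A1)–(A3) has*
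$$\operatorname{res}(z)\ge c\,t^{-\alpha}.$$
*This remains true if each evaluation also reveals the values of the $f_i$.*

*If $s=3$ and an integer $J\ge2$ is fixed, the family can in addition be chosen infinitely differentiable, with $\|D^jT_i\|\le M$ for $2\le j\le J$. The constant $c$ then also depends on $J$.*

*Proof.* Let $n\ge4$ be the least even integer for which $nm/2\ge t+1$. Then $n=O(t^{4/(s+3)})$. Since $m\le2h^{-(s-1)/2}$, there is a constant $c'>0$ such that
$$h/m^2\ge c'\,t^{-2s/(s+3)},\qquad h/m\ge c'\,t^{-(s+1)/(s+3)}.\tag{3.12}$$

*Step 1. We construct a pair of functions for the case $N\ge2$.* Let $x''$ be the vector of the coordinates $x_{km}$ with $k>n/2$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. For $(x,y)\in\mathbb R^d\times\mathbb R$, put
$$V(x,y)=y\,\chi(\|x''\|^2+y^2).$$
Each derivative of $V$ is bounded independently of $n$. The gradient $\nabla V$ vanishes outside the set $B=\{\|x''\|^2+y^2\le1/4\}$, and there is an absolute constant $A\ge1$ such that
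$$\|\nabla V\|\le A,\qquad|\langle\nabla V(x,y),(x-p,y)\rangle|\le A|y|.$$
Define
$$g_\pm(x,y)=g(x)+\tfrac12y^2\pm\eta V(x,y),\qquad\eta=\frac h{9Am}.$$
On $B$, the mean of $c_k^2$ over $k>n/2$ is at most $1/2$, so some $c_k\le3/4$. By Lemma 3.7(2), $A^2\eta^2\le\psi(x)$ on $B$. Using $A\eta|y|\le\frac12(A^2\eta^2+y^2)$, we conclude that everywhere
$$\langle\nabla g_\pm(x,y),(x-p,y)\rangle\ge\tfrac12(\psi(x)+y^2),\qquad\|\nabla g_\pm(x,y)\|^2\le12(\psi(x)+y^2).\tag{3.13}$$
In particular, $(p,0)$ is the only stationary point of $g_+$ and of $g_-$. If $x''=0$, then
$$\max_\pm|\partial_yg_\pm(x,y)|=|y|+\eta\,|\partial_yV(x,y)|\ge\eta,\tag{3.14}$$
because $\eta\le1/4$ and $\partial_yV=1$ for $|y|\le1/4$.

*Step 2. We embed these functions in $H$.* If $N=1$, let $G_1(x,y)=g(x)$. If $N\ge2$, let $G_1=g_+$ and $G_2=\dots=G_N=g_-$. For an orthonormal system $e_0,\dots,e_d$ and $a=R/2$, put
$$X(v)=a^{-1}\big(\langle v-x_0,e_1\rangle,\dots,\langle v-x_0,e_d\rangle,\langle v-x_0,e_0\rangle\big),\qquad f_i(v)=\gamma a^2G_i(X(v)).$$
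By Lemma 3.7(2) and (3.13), every stationary point $v^*$ of $f_i$ satisfies
$$\|\nabla f_i(v)\|^2\le24\gamma\langle\nabla f_i(v),v-v^*\rangle,\qquad\forall v\in H.$$
So (A1) holds if $0<\gamma\le1/12$. By Lemma 3.7(1), a sufficiently small $\gamma$, independent of $t$, also ensures (A2) and, when $s=3$, the additional derivative bounds. The point $x_0+a\sum_{j=1}^dp_je_j$ verifies (A3).

*Step 3. We choose the system against the method.* Fix any unit vector $e_0$. When the method makes its $j$th query $v_j$, choose a unit vector $e_j$ orthogonal to
$$e_0,\dots,e_{j-1},\quad v_1-x_0,\dots,v_j-x_0.$$
Once it has returned $z$, complete the system with vectors orthogonal to all the $v_j-x_0$ and to $z-x_0$.

The coordinates $x_i$ of $X(v_j)$ vanish for $i\ge j$, and in particular $x''=0$. By Lemma 3.7(4), the values and gradients of all the $f_i$ at $v_j$ depend only on $v_j$ and $e_0,\dots,e_j$. They can therefore be supplied at the time of the query, and they agree with the final family.

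At $X(z)$ we have $x_i=0$ for all $i\ge t+1$. Hence $x''=0$ and $c_{n-1}=c_n=0$. For $N=1$, Lemma 3.7(3) gives $\operatorname{res}(z)\ge10^{-4}\gamma ah/m^2$. For $N\ge2$, (3.14) gives $\operatorname{res}(z)\ge\gamma a\eta$. The theorem now follows from (3.12). □

*Remark 3.9.* The function used for $N=1$ satisfies (1.3), so the order in Corollary 3.5 is also optimal for deterministic methods in infinite dimension. Optimality here concerns the dependence on the accuracy. The numerical constants are large, and the cost of projecting onto the polyhedra $C_n$ is not counted. We do not determine the best dependence on $N$ or the complexity of randomized methods.
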